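# A necessary and sufficient condition for a Lyapunov–Krasovskii inequality to imply input-to-state stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests for input-to-state stability (ISS) of nonlinear time-delay systems that consist of sandwich bounds on one functional and a bound on its derivative. That bound, the supply function, may depend on the value of the functional, the current solution norm, the history norm and the input magnitude. We give an explicit sign condition that makes such a test valid for all systems. The condition is also necessary when the test is regular, meaning that its bounds are smooth and nondegenerate and its supply is locally Lipschitz and compatible with the lower bound. For regular valid tests we compute the worst-case asymptotic gain exactly. Necessity rests on a realization theorem, which produces a scalar counterexample with a constant input for every regular test that violates the condition. We also apply this theorem to networks with pointwise dissipation.

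**Keywords:** nonlinear control systems, input-to-state stability, time-delay systems, Lyapunov–Krasovskii functionals.

## 1. Introduction

Input-to-state stability (ISS) [1] quantifies how disturbances affect a nonlinear system. For time-delay systems it is usually verified through a differential inequality for a Lyapunov–Krasovskii functional (LKF) or a Razumikhin function [2, 3, 4]. Many such inequalities are in use, and differences that are immaterial without delays can decide whether they imply ISS.

Pointwise dissipation is the main example. Without inputs, it is enough that an LKF decrease at a rate depending on the current solution norm [5]. The ISS version of this statement was conjectured in [6] and proved under growth restrictions [6, 7, 8]. A counterexample was presented in [9]. As reported in [10], a second one [11] is even uniformly globally stable (UGS).

Mironchenko, Wirth, Chaillet and Brivadis [10], improving on [12], showed that pointwise dissipation does give ISS if the same functional is also a UGS LKF, that is, if it cannot increase when it is large compared with the input. They ask how far the assumptions can be weakened. Each known counterexample rules out a particular inequality, so the boundary between valid and invalid inequalities has remained unknown.

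In this paper we determine that boundary for a large class of tests. Write $v=V(x_t)$, $r=|x(t)|$ and $m=\|x_t\|$, and consider any test of the form
$$
\psi_1(r,m)\le v\le\psi_2(r,m),\qquad \dot v\le s(v,r,m,\|u\|).
$$
Only two sign requirements matter:
$$
s<0\ \text{ where } r=m,\qquad\qquad s\le0\ \text{ where } v>\psi_1(m,m).
$$
Suppose they hold for all $v>0$ at zero input, and for all sufficiently large $v$ at every other input magnitude. We prove that the test then implies ISS, assuming only upper semicontinuity and monotonicity in the input for $s$. For regular tests (Definition 2.5) we prove the converse. For regular valid tests we also show that the supremum of the values $v$ at which a requirement fails is exactly the worst-case asymptotic gain.

The sufficient condition contains the main theorem of [10]. The converse shows that, for regular tests of the type considered there, the non-increase assumption of [10] cannot be avoided at large values of the functional. Tests that also restrict the growth of the vector field, or prescribe a formula for the functional, lie outside our classification.

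Section 2 states the main result, and Section 3 compares it with earlier work and gives an example. Section 4 develops the realization theory behind the converse. The main result is proved in Section 5. Section 6 treats networks.

*Notation.* We write $\mathbb R_+=[0,\infty)$ and $y^+=\max\{y,0\}$, and $|\cdot|$ is the Euclidean norm. For a fixed $\theta>0$, the space $\mathcal X^n=C([-\theta,0],\mathbb R^n)$ carries the maximum norm $\|\cdot\|$. Inputs belong to $L^\infty(\mathbb R_+,\mathbb R^p)$, whose norm is also written $\|\cdot\|$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. We set $\Delta=\{(r,m):0\le r\le m\}$.

## 2. Preliminaries and main result

### 2.1. Time-delay systems

We consider
$$
\dot x(t)=f(x_t,u(t)),\tag{1}
$$
where $x_t(\sigma)=x(t+\sigma)$ for $\sigma\in[-\theta,0]$.

**Assumption 1.** The map $f:\mathcal X^n\times\mathbb R^p\to\mathbb R^n$ is continuous, is Lipschitz in its first argument on bounded subsets of $\mathcal X^n\times\mathbb R^p$, and satisfies $f(0,0)=0$.

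Such an $f$ is bounded on bounded sets. Maximal solutions exist and are unique, and bounded ones are defined on $\mathbb R_+$ [2, Theorem 2].

Given a functional $V$, system (1) is *$V$-ISS* [10] if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that all solutions exist on $\mathbb R_+$ and satisfy
$$V(x_t)\le\beta(V(x_0),t)+\gamma(\|u\|).$$
It is *ISS* if this holds for $V=\|\cdot\|$. It is *UGS* if $\|x_t\|\le\sigma(\|x_0\|)+\gamma(\|u\|)$ for some $\sigma\in\mathcal K_\infty$ and some gain $\gamma\in\mathcal K_\infty\cup\{0\}$. We use the following known result [13, Theorem 5], [10, Section 4].

**Theorem 2.1 (Superposition).** *Let (1) be UGS. Suppose there is $\gamma\in\mathcal K_\infty$ with the following property: for all $\varepsilon,R>0$ there is $T$ such that every solution with $\|x_0\|,\|u\|\le R$ satisfies $\|x_t\|\le\varepsilon+\gamma(\|u\|)$ for some $t\le T$. Then (1) is ISS.*

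### 2.2. Definitions

For a continuous functional $V$, let
$$\dot V_u(\phi)=\limsup_{t\to0^+}\frac{V(x_t)-V(\phi)}{t},$$
where $x$ solves (1) with $x_0=\phi$. We use repeatedly that a continuous function whose upper right Dini derivative is at most $c$ throughout an interval grows at rate at most $c$ there [14].

**Definition 2.2 (Criterion).** A *criterion* is a triple $\mathcal C=(\psi_1,\psi_2,s)$ with the following properties.

1. The functions $\psi_1\le\psi_2$ from $\Delta$ to $\mathbb R_+$ are continuous and nondecreasing in each argument. Their diagonals $\Psi_i(m):=\psi_i(m,m)$ belong to $\mathcal K_\infty$.
2. The *supply* $s:D\times\mathbb R_+\to\mathbb R\cup\{+\infty\}$ is upper semicontinuous and nondecreasing in its last argument, where
$$D=\{(v,r,m):(r,m)\in\Delta,\ \psi_1(r,m)\le v\le\psi_2(r,m)\}.$$

The value $+\infty$ allows conditions in implication form.

**Definition 2.3 (Model, validity).** A *model* of $\mathcal C$ is a system (1) of any dimensions satisfying Assumption 1, together with a continuous $V:\mathcal X^n\to\mathbb R_+$ such that, for all $\phi$ and $u$,
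$$
\psi_1(|\phi(0)|,\|\phi\|)\le V(\phi)\le\psi_2(|\phi(0)|,\|\phi\|),\tag{2}
$$
$$
\dot V_u(\phi)\le s\big(V(\phi),|\phi(0)|,\|\phi\|,\|u\|\big).\tag{3}
$$
The criterion is *valid* if all its models are ISS.

Note that (2) implies $\Psi_1(|\phi(0)|)\le V(\phi)\le\Psi_2(\|\phi\|)$.

**Definition 2.4 (Critical level).** A number $v>0$ is *critical for* $\mu\ge0$ if there is a point $(v,r,m)\in D$ at which one of the following holds:

- (a) $r=m$ and $s(v,r,m,\mu)\ge0$;
- (b) $v>\Psi_1(m)$ and $s(v,r,m,\mu)>0$.

We denote by $g(\mu)\in[0,\infty]$ the supremum of the levels critical for $\mu$, with $g(\mu)=0$ if there are none.

The function $g$ is nondecreasing. It is computed from $\mathcal C$ alone and does not involve $\theta$.

**Definition 2.5 (Regular criterion).** A criterion is *regular* if:

- (R1) $\psi_1$ is $C^2$ on $\Delta$ with $\partial_r\psi_1>0$ for $r>0$, and $\Psi_2$ is $C^2$ with $\Psi_2'>0$ on $(0,\infty)$;
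- (R2) $s$ is real valued and locally Lipschitz;
- (R3) for every $M>0$ there is $k>0$ such that
$$s(\psi_1(r,m),r,m,0)\ge-k\,r\,\partial_r\psi_1(r,m),\qquad 0\le r\le m\le M.$$

Condition (R3) says that the lower bound is compatible with the supply: the functional $\psi_1(|\phi(0)|,\|\phi\|)$ satisfies (3) when the damping is strong enough. Some condition of this kind is needed for a converse, since a criterion without models is trivially valid. For $\psi_1=r^2$, it asks that $s(r^2,r,m,0)\ge-2kr^2$ on bounded sets.

### 2.3. Main result

**Theorem 2.6 (Classification of criteria).** *Let $\mathcal C$ be a criterion, and consider the condition*
$$
g(0)=0\qquad\text{and}\qquad g(\mu)<\infty\ \text{ for all }\mu>0.\tag{4}
$$

*(i) If (4) holds, then $\mathcal C$ is valid, and every solution of every model satisfies $\limsup_{t\to\infty}V(x_t)\le g(\|u\|)$.*

*(ii) If $\mathcal C$ is regular and (4) fails, then $\mathcal C$ has a model that is not ISS. This model has $n=p=1$, is UGS with zero gain, and has $f$ and $V$ Lipschitz on bounded sets. It has either a nonzero $\theta$-periodic solution for $u\equiv0$, or $\theta$-periodic solutions of arbitrarily large amplitude for one constant input.*

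*(iii) If $\mathcal C$ is regular and (4) holds, then $g(\mu)$ is the supremum of $\limsup_{t\to\infty}V(x_t)$ over all models and all solutions with $\|u\|\le\mu$.*

*In particular, a regular criterion is valid if and only if (4) holds.*

Hence a regular criterion that is valid for one delay is valid for all delays, and one that is valid for scalar systems is valid in all dimensions. Adding UGS as a separate hypothesis never repairs an invalid regular criterion.

The proof needs the realization theory of Section 4 and is given in Section 5.

## 3. Discussion

### 3.1. Relations to existing results

Let $\alpha,\gamma,\chi\in\mathcal K_\infty$. Part (i) covers the usual tests:

- LKF-wise dissipation, $s=-\alpha(v)+\gamma(\mu)$, gives $g\le\alpha^{-1}\circ\gamma$.
- History-wise dissipation, $s=-\alpha(m)+\gamma(\mu)$, gives $g\le\Psi_2\circ\alpha^{-1}\circ\gamma$.
- The test of [12] has $s=-\alpha(r)$ for $v>\chi(\mu)$ and $s=+\infty$ otherwise. It gives $g\le\chi$.
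- For the Razumikhin function $|\phi(0)|^2$ we have $\psi_1=\psi_2=r^2$. Case (b) cannot occur, so only the sign of $s$ at $r=m$ matters.

Call a criterion *standard* if $\psi_1=\psi_1(r)$, $\psi_2=\psi_2(m)$, $\psi_1<\psi_2$ on $(0,\infty)$, and $s=s(v,r,\mu)$.

**Corollary 3.1 (Standard criteria).** *For a standard criterion, a level $v>0$ is noncritical for $\mu$ if and only if, for all $r\le\psi_1^{-1}(v)$,*
$$
s(v,r,\mu)\le0,\quad\text{with strict inequality when } v\le\psi_2(r).\tag{5}
$$
*If (4) holds, then every model is $V$-ISS and satisfies*
$$
V(\phi)>g(\|u\|)\quad\Rightarrow\quad\dot V_u(\phi)\le0.\tag{6}
$$

**Proof.** Condition (5) excludes (a) and (b). Conversely, let $v$ be noncritical. If $v\le\psi_2(r)$, take $m=r$; the failure of (a) gives $s<0$. Otherwise take $m=\psi_2^{-1}(v)$. Then $r<m$ and $\psi_1(m)<v$, so the failure of (b) gives $s\le0$. This proves (5), and (6) follows.

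Assume (4). By (6), $V(x_t)\le\max\{V(x_0),g(\|u\|)\}$. Given $a>0$, upper semicontinuity and $g(0)=0$ give $s(v,r,\mu)<a/\theta$ for $a\le v\le2a$ and all small $\mu$. For such inputs, $V(x_0)\le a$ implies $V(x_t)\le2a$ on $[0,\theta]$. Together, these two bounds yield $\sigma\in\mathcal K_\infty$ with
$$V(x_t)\le\sigma(V(x_0))+\sigma(\|u\|),\qquad t\in[0,\theta].$$
The same quantity bounds $\psi_1(\|x_\theta\|)$. Apply the ISS estimate of Theorem 2.6 from time $\theta$, use $V\le\psi_2(\|\cdot\|)$, and split the terms by the inequality $\kappa(y+z)\le\kappa(2y)+\kappa(2z)$, valid for $\kappa\in\mathcal K_\infty$. This gives $V$-ISS. □

After enlarging $\psi_2$ if necessary, the hypotheses of [10] give a standard criterion. It has $s=-\alpha(r)$ for $r>\chi(\mu)$, $s=0$ for $r\le\chi(\mu)<v$, and $s=+\infty$ otherwise, with $\alpha$ continuous and positive definite. Then $g\le\max\{\chi,\psi_2\circ\chi\}$, so Corollary 3.1 recovers the main theorem of [10]. It weakens the hypotheses in two ways: strict decrease is needed only where $V(\phi)\le\psi_2(|\phi(0)|)$, and the threshold $g$ need not tend to zero with the input.

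For regular standard criteria no further weakening is possible, since validity forces (5) above a finite threshold. If moreover $g(\mu)\to0$ as $\mu\to0$, then (6) gives the UGS LKF property of [10]. By part (iii), this is exactly the case in which all models share an asymptotic gain of class $\mathcal K_\infty$.

The theorem also identifies the sandwich bounds for which the conjecture of [6] is true.

**Corollary 3.2 (Pointwise dissipation).** *Let $s=-\alpha(r)+\gamma(\mu)$ with $\alpha,\gamma\in\mathcal K_\infty$. The criterion is valid if, for every $r\ge0$,*
$$
\psi_2(r,m)\le\psi_1(m,m)\quad\text{for all sufficiently large } m.\tag{7}
$$
*If the criterion is regular, this condition is also necessary.*

**Proof.** We have $g(0)=0$, and for each $\mu$ the levels of type (a) are bounded. A level of type (b) satisfies $\Psi_1(m)<v\le\psi_2(r,m)$ with $\alpha(r)<\gamma(\mu)$. Such levels are bounded for every $\mu$ exactly when (7) holds. □

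For bounds $w_1(r)\le v\le w_2(r)+w_3(m)$ with $w_i\in\mathcal K_\infty$, condition (7) reads $w_1(m)-w_3(m)\to\infty$. A hypothesis of this form goes back to Yoshizawa's boundedness theorems [15]; Corollary 3.2 shows that it is necessary in the regular case. In particular, no choice of rates rescues the conjecture for a regular standard criterion.

**Remark 3.3 (Two nearly equal functionals).** Take $\psi_1=m^2+\varepsilon r^2$, $\psi_2=(1+2\varepsilon)m^2$ and $s=-r^2+\mu^2$. This criterion is regular and violates (7). The counterexample obtained from Theorem 4.2 below has a functional $W$ that never increases along solutions, and $V/W^2=1+O(\varepsilon)$ uniformly on $\mathcal X^1\setminus\{0\}$. So the result of [10] fails even if the dissipating functional and the UGS LKF are both coercive and agree up to a factor arbitrarily close to one.

Several ingredients of our proofs have precedents. The first-crossing argument is Razumikhin's, and conditions imposed on a functional only on Razumikhin-type sets appear in [16, 17]. Using a bound on $\dot x$ to extract a definite loss near each peak is the argument of [5, 10]. Short pulses, together with a functional defined as a maximum over branches, are the mechanism of [9]. Necessary and sufficient conditions for the validity of a test have recently been studied for Lyapunov-type criteria of exponential stability [18].

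### 3.2. Example

Let $a,b,c,\kappa\ge0$, let $\gamma\in\mathcal K_\infty$ be locally Lipschitz, and consider the regular criterion
$$
|\phi(0)|^2\le V(\phi)\le|\phi(0)|^2+\kappa\|\phi\|^2,\qquad
\dot V_u(\phi)\le-aV(\phi)-b|\phi(0)|^2+c\|\phi\|^2+\gamma(\|u\|).\tag{8}
$$

**Proposition 3.4.** *Let $d=a+b(1-\kappa)^+-c$. Criterion (8) is valid if and only if $d>0$. In that case its worst-case asymptotic gain is $g=\gamma/d$.*

**Proof.** In both cases of Definition 2.4 we have $m^2\le v\le r^2+\kappa m^2$. Hence $r^2\ge(1-\kappa)^+v$ and $s\le-dv+\gamma(\mu)$. For $\kappa=0$ this bound is attained at $r^2=m^2=v$. For $\kappa>0$ it is approached by taking $r^2=(v-\kappa m^2)^+$ and $m^2\uparrow v$. So $v$ is critical if $dv<\gamma(\mu)$ and noncritical if $dv>\gamma(\mu)$. Now apply Theorem 2.6. □

At $\kappa=0$ this is Halanay's condition $c<a+b$. The benefit of the pointwise term decreases linearly in $\kappa$ and vanishes at $\kappa=1$. For $\kappa\ge1$ the exact threshold is $c<a$, however large $b$ is. For comparison, [7, Theorem 2] obtains exponential ISS when $c<ae^{-a\theta}$.

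As a second illustration, take $\psi_1=r^2$, $\psi_2=2m^2$ and $s=-r^2+\mu(1-v)^+$. Then $g(0)=0$ and $g(\mu)=1$ for all $\mu>0$. Every model is $V$-ISS, but the models share no gain of class $\mathcal K_\infty$.

## 4. Realization theory

Throughout this section $\mathcal C$ is regular. We show that suitable periodic solutions of the inequalities (2) and (3) are trajectories of an actual model. The difficulty is that a model must obey these inequalities at all histories and for all inputs, not only along the prescribed trajectories.

### 4.1. Realization theorem

**Definition 4.1 (Cycle).** A *cycle* is a triple of functions $\bar x>0$, $\bar v$ and $\bar\mu\ge0$ on $\mathbb R$ of one of the following kinds, where $\bar m=\max\bar x$.

- (C1) All three are constant, $(\bar v,\bar m,\bar m)\in D$, and $s(\bar v,\bar m,\bar m,\bar\mu)\ge0$.
- (C2) All three are $T$-periodic with $T\le\theta$. The function $\bar x$ is $C^2$ and nonconstant with least period $T$, the function $\bar v$ is $C^1$, and $\bar\mu$ is continuous. At all times,
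$$\psi_1(\bar x,\bar m)<\bar v<\psi_2(\bar x,\bar m),\qquad\dot{\bar v}<s(\bar v,\bar x,\bar m,\bar\mu).$$

In both cases $\|\bar x_t\|=\bar m$ for all $t$.

**Theorem 4.2 (Realization).** *Let $\varepsilon\in(0,\frac12]$, and let $(\bar x^j,\bar v^j,\bar\mu^j)$, $j=1,2,\dots$, be a finite or infinite sequence of cycles with*
$$
\bar m_{j+1}\ge4\bar m_j,\qquad\min\bar v^{j+1}\ge\max\bar v^j+2.\tag{9}
$$
*Then $\mathcal C$ has a model with $n=p=1$ and with $f,V$ Lipschitz on bounded sets, such that:*

*(i) $\bar x^j$ solves (1) for the input $\bar\mu^j$, and $V(\bar x^j_t)=\bar v^j(t)$;*

*(ii) some continuous functional $W$ with $\big|W(\phi)-\|\phi\|\big|\le\varepsilon\|\phi\|$ is nonincreasing along all solutions.*

**Proof.** We write $r=|\phi(0)|$ and $m=\|\phi\|$. Choose a locally Lipschitz function $k\ge1$ such that (R3) holds with $k=k(m)$, and set
$$
f_0(\phi)=-k(m)\phi(0),\qquad V_0(\phi)=\psi_1(r,m).
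$$

*Step 1: branches.* Fix a cycle and omit its index. Let $\underline x=\min\bar x$. Let $\mathbb T=\mathbb R/T\mathbb Z$ in case (C2), and let $\mathbb T$ be a single point in case (C1). For $\tau\in\mathbb T$ define
$$
b(\phi,\tau)=\bar v(\tau)+h\big(\phi(0)-\bar x(\tau)\big)-K\int_{-\theta}^0|\phi(\sigma)-\bar x(\tau+\sigma)|\,d\sigma,
\qquad h(y)=\frac cC\big(1-e^{-Cy}\big).
$$
Note that $h(0)=0$, $h'>0$, $h\le c/C$ and $h(y)\le cy$. Also, $h(y)\to-\infty$ as $C\to\infty$ for each $y<0$. We claim that $c,C>0$ and $K\ge0$ can be chosen so that:

- (B1) $b\le\max\bar v+1$;
- (B2) if $b(\phi,\tau)\ge-1$, then $\phi(0)\ge\underline x/2$, $m\ge\bar m/2$ and $b(\phi,\tau)\le\psi_2(r,m)$;
- (B3) $b(\bar x_t,t)=\bar v(t)$, and $b(\bar x_t,\tau)<\bar v(t)$ for $\tau\ne t$ in $\mathbb T$.

In case (C1), take $K=0$ and $c=\Psi_2'(\bar m)$. Take $C$ larger than the Lipschitz constant of $\ln\Psi_2'$ on $[\bar m/2,2\bar m]$, and so large that
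$$c/C\le\min\{1,\Psi_2(2\bar m)-\Psi_2(\bar m)\},\qquad h(-\bar m/2)<-1-\bar v.$$
Then $h'(y-\bar m)\ge\Psi_2'(y)$ on $[\bar m/2,\bar m]$, and the reverse inequality holds on $[\bar m,2\bar m]$. Therefore $h(y-\bar m)\le\Psi_2(y)-\Psi_2(\bar m)$ for all $y\ge\bar m/2$. Since $\bar v\le\Psi_2(\bar m)$ and $\Psi_2(r)\le\psi_2(r,m)$, the claim follows.

In case (C2), take $c=1$. Choose $0<\nu<\min\{1,\underline x/2\}$ such that
$$\bar v(\tau)+\nu\le\psi_2(\bar x(\tau)-\nu,\bar m-\nu)\quad\text{for all }\tau.$$
Take $C\ge1/\nu$ with $h(-\nu)<-1-\max\bar v$. Then $h\le\nu$, which gives (B1), and $b\ge-1$ forces $\phi(0)>\bar x(\tau)-\nu$.

If $m\le\bar m-\nu$, the integral in $b$ is at least $\int_0^T(\bar x(\sigma)-\bar m+\nu)^+d\sigma>0$. For large $K$, the inequality $b\ge-1$ therefore also forces $m>\bar m-\nu$. Monotonicity of $\psi_2$ now gives (B2).

For (B3), consider $\Theta(y)=\int_0^T|\bar x(\sigma+y)-\bar x(\sigma)|\,d\sigma$. This function is continuous and positive outside $T\mathbb Z$, and $\Theta(y)/|y|\to\int_0^T|\dot{\bar x}|>0$ as $y\to0$. Hence, for some $c_1>0$,
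$$
\int_{-\theta}^0|\bar x(t+\sigma)-\bar x(\tau+\sigma)|\,d\sigma\ge\Theta(t-\tau)\ge c_1\operatorname{dist}_{\mathbb T}(t,\tau).\tag{10}
$$
On the other hand,
$$\bar v(\tau)-\bar v(t)+h(\bar x(t)-\bar x(\tau))\le\big(\max|\dot{\bar v}|+\max|\dot{\bar x}|\big)\operatorname{dist}_{\mathbb T}(t,\tau).$$
So (B3) holds for large $K$.

*Step 2: the functional.* Define
$$
V(\phi)=\max\Big\{V_0(\phi),\ \sup_j\max_{\tau\in\mathbb T_j}b_j(\phi,\tau)\Big\}.
$$
By (B2) and (9), only finitely many $j$ contribute on any bounded set. Thus $V$ is Lipschitz on bounded sets, and it satisfies (2).

For $i\ne j$ we have
$$
b_i(\bar x^j_t,\tau)\le\bar v^j(t)-1.\tag{11}
$$
This follows from (9) and (B1) if $i<j$, and from (9) and (B2) if $i>j$. Together with (B3) and $V_0(\bar x^j_t)\le\bar v^j(t)$, it gives $V(\bar x^j_t)=\bar v^j(t)$.

*Step 3: admissible velocities.* Put $S(\phi,w)=s(V(\phi),r,m,|w|)$, and again fix a cycle. Along any solution of a scalar system (1), for almost all $t$,
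$$
\frac d{dt}b(x_t,\tau+t)=A(x_t,\tau+t)+h'\big(x(t)-\bar x(\tau+t)\big)\dot x(t),
$$
where
$$
A(\phi,\tau)=\dot{\bar v}(\tau)-h'(\phi(0)-\bar x(\tau))\dot{\bar x}(\tau)-K|\phi(0)-\bar x(\tau)|+K|\phi(-\theta)-\bar x(\tau-\theta)|.
$$
Define
$$
a(\phi,\tau,w)=\frac{S(\phi,w)-A(\phi,\tau)}{h'(\phi(0)-\bar x(\tau))},\qquad
a_0(\phi,w)=\frac{\min\{0,S(\phi,w)\}}{\partial_r\psi_1(r,m)},
$$
the second for $\phi(0)>0$ only. A branch grows at rate at most $S$ whenever $\dot x\le a$. On the cycle,
$$a(\bar x_t,t,\bar\mu(t))-\dot{\bar x}(t)=\frac{S(\bar x_t,\bar\mu(t))-\dot{\bar v}(t)}{c},$$
which is nonnegative in case (C1) and positive in case (C2).

There is $\delta\in(0,1]$ such that, for all $t$ and $\tau$,
$$
\begin{aligned}
\bar v(t)-b(\bar x_t,\tau)<\delta\ &\Rightarrow\ a(\bar x_t,\tau,\bar\mu(t))\ge\dot{\bar x}(t),\\
\bar v(t)-V_0(\bar x_t)<\delta\ &\Rightarrow\ a_0(\bar x_t,\bar\mu(t))\ge\dot{\bar x}(t).
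\end{aligned}\tag{12}
$$
In case (C1), both conclusions always hold. In case (C2), the pairs $(t,\tau)\in\mathbb T^2$ with $a\le\dot{\bar x}(t)$ form a compact set that misses the diagonal, so (B3) gives the first implication. The premise of the second is false for small $\delta$.

*Step 4: the vector field.* Let $\Gamma_j=\{\bar x^j_t:t\in\mathbb R\}$. The map $\bar x^j_t\mapsto\dot{\bar x}^j(t)$ is well defined and Lipschitz on $\Gamma_j$, trivially in case (C1) and by (10) in case (C2). Extend it to a Lipschitz function $E_j$ on $\mathcal X^1$. Set
$$
\zeta_j(\phi)=\Big(1-\frac{2\operatorname{dist}(\phi,\Gamma_j)}{\varepsilon\underline x_j}\Big)^+,\qquad
\eta_j(y)=\min\{1,(2-2y/\delta_j)^+\}.
$$
Thus $\eta_j(y)=1$ for $y\le\delta_j/2$ and $\eta_j(y)=0$ for $y\ge\delta_j$. On the support of $\zeta_j$ we have $\phi(0)\ge\underline x_j/2$ and
$$m\in I_j:=[(1-\varepsilon/2)\bar m_j,(1+\varepsilon/2)\bar m_j].$$
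By (9), these supports are disjoint. Omitting the arguments $\phi$ and $w$, define
$$
G_j=E_j-\eta_j(V-V_0)\,(E_j-a_0)^+,\qquad F=f_0+\sum_j\zeta_j\,(G_j-f_0),
$$
$$
f=F-\sum_j\max_{\tau\in\mathbb T_j}\Big[\eta_j\big(V-b_j(\tau)\big)\,\big(F-a_j(\tau)\big)^+\Big].\tag{13}
$$
Here $G_j$ is used only on the support of $\zeta_j$.

The $j$th term in (13) vanishes unless $b_j(\phi,\tau)\ge-1$ for some $\tau$. By (B2), both sums are finite on bounded sets, and $f=f_0$ whenever $\phi(0)\le0$. By (R1) and (R2), $f$ is Lipschitz on bounded sets, so Assumption 1 holds. Also, $f\le F$ everywhere.

At $(\bar x^j_t,\bar\mu^j(t))$, the second line of (12) gives $F=G_j=\dot{\bar x}^j(t)$. The first line of (12), together with (11), shows that every term of the sum in (13) vanishes there. This proves (i).

*Step 5: the dissipation inequality.* Fix $\phi$ and $u$, and let $x$ be the corresponding solution. Take $t_l\downarrow0$ along which the upper limit defining $\dot V_u(\phi)$ is attained. After passing to a subsequence, one of two cases occurs.

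In the first case, $V(x_{t_l})=b_j(x_{t_l},\tau_l+t_l)$ for one fixed $j$. By uniform continuity, $V(x_t)-b_j(x_t,\tau_l+t)\le\delta_j/2$ on $[0,t_l]$ for large $l$. Then (13) gives $\dot x(t)\le a_j(x_t,\tau_l+t,u(t))$ almost everywhere on that interval. Hence
$$
V(x_{t_l})-V(\phi)\le b_j(x_{t_l},\tau_l+t_l)-b_j(\phi,\tau_l)\le\int_0^{t_l}S(x_t,\|u\|)\,dt,
$$
and (3) follows.

In the second case, $V(x_{t_l})=V_0(x_{t_l})$ for all $l$, and so $V(\phi)=V_0(\phi)$. For small $t$, we then have $G_j\le a_0$ at $(x_t,u(t))$ whenever $\zeta_j(x_t)>0$. We claim that $y(t)=|x(t)|$ satisfies, almost everywhere as $t\to0$,
$$
\dot y\le0,\qquad\partial_r\psi_1(y,\|x_t\|)\,\dot y\le S(\phi,\|u\|)+o(1).\tag{14}
$$
The velocity $-k(\|x_t\|)y$ satisfies these two inequalities by (R3), and $a_0$ satisfies them by definition. In both cases we use continuity of $s$ and its monotonicity in $\mu$. Where $x(t)\le0$, we have $\dot y=-k(\|x_t\|)y$. Where $x(t)>0$, we have $\dot y\le F$, which is at most a convex combination of those two velocities. This proves (14).

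In particular, $\|x_t\|\le\|\phi\|$ for small $t$. Since $\dot y$ is bounded and $\partial_r\psi_1$ is continuous,
$$
V(x_{t_l})-V(\phi)\le\psi_1(y(t_l),\|\phi\|)-\psi_1(y(0),\|\phi\|)\le t_l\big(S(\phi,\|u\|)+o(1)\big).
$$
So (3) holds in this case too.

*Step 6: proof of (ii).* While $\|x_t\|\notin\bigcup_jI_j$, we have $F=f_0$. Hence $|x(t)|$, and therefore $\|x_t\|$, is nonincreasing during such times. Let $\omega$ equal $\bar m_j$ on $I_j$, equal the identity outside the disjoint intervals $[(1-\varepsilon)\bar m_j,(1+\varepsilon)\bar m_j]$, and interpolate linearly in between. Then $\omega$ is continuous and nondecreasing, and $|\omega(m)-m|\le\varepsilon m$. An increase of $\omega(\|x_t\|)$ would require $\|x_t\|$ to cross upward an interval disjoint from all $I_j$, which is impossible. So $W(\phi)=\omega(\|\phi\|)$ has the required properties. □

### 4.2. Cycles at critical levels

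**Lemma 4.3 (Critical levels carry cycles).** *If $v$ is critical for $\mu$ and $\varepsilon>0$, then there is a $\theta$-periodic cycle with $\bar\mu\equiv\mu$ and $|\bar v-v|\le\varepsilon$.*

**Proof.** Case (a) gives a cycle of kind (C1). In case (b) we may assume $r<m$, since otherwise (a) applies. Lower $v$ and raise $r$ slightly to obtain $v'$ and $r'$ with
$$
|v'-v|<\varepsilon,\qquad 0<r'<m,\qquad\Psi_1(m)<v'<\psi_2(r',m),\qquad q_0:=s(v',r',m,\mu)>0.
$$
Let $\bar x$ be smooth and $\theta$-periodic with values in $[r',m]$. In each period let it equal $r'$, except on one interval of length $\nu$, in which it reaches $m$ exactly once. Put $q(t)=s(v',\bar x(t),m,\mu)$, let $\bar q$ be the mean of $q$, and set
$$\bar v(t)=v'+\int_0^t(q(\sigma)-\bar q)\,d\sigma.$$
Then $\bar v$ is $\theta$-periodic. As $\nu\to0$, we have $\bar q\to q_0$ and $\bar v\to v'$ uniformly. For small $\nu$, therefore,
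$$\psi_1(\bar x,m)\le\Psi_1(m)<\bar v<\psi_2(r',m)\le\psi_2(\bar x,m).$$
Uniform continuity of $s$ on compact sets gives $\dot{\bar v}=q-\bar q<s(\bar v,\bar x,m,\mu)$. So (C2) holds. □

## 5. Proof of Theorem 2.6

We begin with two lemmas on an arbitrary model of a criterion satisfying (4). Regularity is not assumed in them. Along a solution, write $v(t)=V(x_t)$, $r(t)=|x(t)|$ and $m(t)=\|x_t\|$. If $\|u\|\le\mu$, the upper right Dini derivative of $v$ is at most $s(v,r,m,\mu)$.

**Lemma 5.1 (Boundedness).** *Let $U(\phi)=\max\{V(\phi),\Psi_1(\|\phi\|)\}$. Every solution with $\|u\|\le\mu$ exists on $\mathbb R_+$ and satisfies $U(x_t)\le\max\{U(x_0),g(\mu)\}$.*

**Proof.** Let $\ell>\max\{U(x_0),g(\mu)\}$, and suppose that $v$ first reaches $\ell$ at a time $t^*>0$. Then $\Psi_1(|x(t)|)<\ell$ for all $t\in[-\theta,t^*)$. Hence either $r(t^*)=m(t^*)$ or $\Psi_1(m(t^*))<\ell$.

In the first case $s<0$ at $t^*$, because $\ell$ is noncritical. By upper semicontinuity, $s<0$ near $t^*$. In the second case $v>\max\{\Psi_1(m),g(\mu)\}$ near $t^*$, so $s\le0$ there. Either way $v$ is nonincreasing near $t^*$, which contradicts the choice of $t^*$.

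Thus $v<\ell$ at all times, and so $\Psi_1(m)<\ell$. The solution is bounded and hence global. Now let $\ell$ decrease to $\max\{U(x_0),g(\mu)\}$. □

**Lemma 5.2 (Uniform attraction).** *For $\mu\ge0$, $R>0$ and integers $k\ge1$, let*
$$
\ell_k=\sup\{V(x_t):t\ge k,\ \|x_0\|\le R,\ \|u\|\le\mu+1/k\}.
$$
*Then $\lim_{k\to\infty}\ell_k\le g(\mu)$.*

**Proof.** By Lemma 5.1, all these solutions satisfy $m\le M$, and hence $|\dot x|\le L$, for common constants $M,L>0$. So $r$ and $m$ are $L$-Lipschitz for $t\ge\theta$. The sequence $\ell_k$ is finite and nonincreasing. Suppose that its limit $\ell$ exceeds $g(\mu)$. The set $D_M=D\cap\{m\le M\}$ is compact.

There is $\eta\in(0,\ell-g(\mu))$ such that
$$
s(v,r,m,\mu+\eta)\le-\eta\quad\text{on }\{(v,r,m)\in D_M:|v-\ell|\le\eta,\ m-r\le2\eta\}.\tag{15}
$$
Otherwise, compactness and upper semicontinuity would make $\ell$ a critical level of type (a).

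Call $t$ a *peak time* if $m(t)-r(t)\le\eta$, and put $d=\eta/(2L)$. Below, $k$ is large and we consider any solution entering the definition of $\ell_k$. No constant depends on $k$ or on the solution.

*The functional is below $\ell$ at peak times.* Let $t\ge k+\theta+d$ be a peak time. On $[t-d,t]$ we have $m-r\le2\eta$ and $v\le\ell_k\le\ell+\eta$. By (15), $v$ decreases there at rate at least $\eta$ whenever it exceeds $\ell-\eta$. Thus
$$v(t)\le\max\{\ell-\eta,\ \ell_k-\eta d\}.$$
So there is $\delta\in(0,\eta)$ such that $v(t)\le\ell-2\delta$ at all these peak times, for all large $k$.

*The history norm is below $\Psi_1^{-1}(\ell)$.* At those peak times, $\Psi_1(r)\le v\le\ell-2\delta$. At all other times $t\ge k+\theta+d$,
$$r<m-\eta\le\Psi_1^{-1}(\ell_k)-\eta\le\Psi_1^{-1}(\ell)-\eta/2.$$
After decreasing $\delta$, we obtain
$$
\Psi_1(m(t))\le\ell-2\delta\qquad\text{for }t\ge k+2\theta+d.\tag{16}
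$$

*Peak times are frequent.* If $[t_0,t_0+\theta]$ contains no peak time, then $r<m$ on this interval, so $m$ is nonincreasing on it. Hence $r\le m(t_0)-\eta$ there, and $m(t_0+\theta)\le m(t_0)-\eta$. It follows that every interval of length $T_0=\theta(\lfloor M/\eta\rfloor+1)$ contains a peak time.

*The functional cannot recover between peak times.* On the compact set
$$Z=\{(v,r,m)\in D_M:|v-\ell|\le\delta,\ \Psi_1(m)\le\ell-2\delta\},$$
we have $v>\max\{g(\mu),\Psi_1(m)\}$, so $s(\cdot,\mu)\le0$. Upper semicontinuity gives numbers $\varepsilon_k\ge0$ tending to zero such that $s(\cdot,\mu+1/k)\le\varepsilon_k$ on $Z$ for large $k$.

Let $t\ge k+2\theta+d+T_0$, and take a peak time in $[t-T_0,t]$. At that time $v\le\ell-2\delta$. Afterwards, by (16) and $\ell_k\le\ell+\delta$, the function $v$ grows at rate at most $\varepsilon_k$ whenever it exceeds $\ell-\delta$. Hence, for a sufficiently large fixed $k$,
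$$v(t)\le\ell-\delta+\varepsilon_kT_0\le\ell-\delta/2.$$
This gives $\ell_{k'}\le\ell-\delta/2$ for all large $k'$, a contradiction. □

**Proof of Theorem 2.6.** *Part (i).* The asymptotic bound follows from Lemma 5.2. For ISS we verify the hypotheses of Theorem 2.1. We use that a finite nondecreasing function on $\mathbb R_+$ that tends to zero at zero has a $\mathcal K_\infty$ majorant.

Let $\omega(R)$ be the supremum of $\|x_t\|$ over all $t\ge0$ and all solutions with $\|x_0\|,\|u\|\le R$. It is finite by Lemma 5.1. Given $\varepsilon>0$, Lemma 5.2 with $\mu=0$ yields $k$ such that $|x(t)|\le\varepsilon$ for $t\ge k$ whenever $\|x_0\|\le1$ and $\|u\|\le1/k$. For $R\le1$ and $t\le k$, Gronwall's inequality gives
$$
\|x_t\|\le\Big(R+k\max_{|w|\le R}|f(0,w)|\Big)e^{L_fk},
$$
where $L_f$ is a Lipschitz constant of $f$ on $\{\|\phi\|\le\omega(1),\ |w|\le1\}$. The right-hand side tends to zero with $R$. Thus $\omega(R)\to0$ as $R\to0$, and the system is UGS.

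Next define the nondecreasing function
$$
G(\mu)=\sup_{R>0}\ \lim_{T\to\infty}\ \sup\{\|x_t\|:t\ge T,\ \|x_0\|\le R,\ \|u\|\le\mu\}.
$$
Lemma 5.2 gives $G(\mu)\le\Psi_1^{-1}(g(\mu))<\infty$. For $\|u\|\le1$, solutions starting in a bounded set lie in the ball of radius $G(1)+1$ after a common time. Apply Lemma 5.2 from that time, with $\mu=0$ and this radius. It shows that $G(\mu)\to0$ as $\mu\to0$. Choose $\gamma\in\mathcal K_\infty$ with $\gamma\ge G$.

Given $\varepsilon,R>0$, choose finitely many $\mu_i$ such that each $\mu\in[0,R]$ has some $\mu_i\ge\mu$ with $\gamma(\mu_i)\le\gamma(\mu)+\varepsilon/2$. The definition of $G(\mu_i)$ then provides one time $T$ such that $\|x_T\|\le\varepsilon+\gamma(\|u\|)$ whenever $\|x_0\|,\|u\|\le R$. Theorem 2.1 gives ISS.

*Part (ii).* If $g(0)>0$, Lemma 4.3 gives a cycle with $\bar\mu\equiv0$. Theorem 4.2 realizes it as a nonzero periodic solution with zero input.

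If $g(\mu)=\infty$ for some $\mu$, Lemma 4.3 gives cycles with $\bar\mu^j\equiv\mu$ and $\min\bar v^j\to\infty$. Since $\bar v^j\le\Psi_2(\bar m_j)$, we also have $\bar m_j\to\infty$, so a subsequence satisfies (9). Theorem 4.2 realizes all its members in one model.

In both cases the model is not ISS, since an ISS estimate bounds every periodic solution by $\gamma(\|u\|)$. It is UGS with zero gain by Theorem 4.2(ii).

*Part (iii).* By part (i) and monotonicity of $g$, the supremum is at most $g(\mu)$. If $g(\mu)>0$, apply Lemma 4.3 to critical levels approaching $g(\mu)$, and realize each resulting cycle by Theorem 4.2. This gives the reverse inequality. If $g(\mu)=0$, the zero solution of the model $(f_0,V_0)$ suffices; this is the model of Theorem 4.2 with no cycles. □

## 6. Extension to networks with pointwise dissipation

The realization theorem also shows when the functionals of interconnected systems must be combined into a single one.

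Fix $N\ge2$ and bounds $\psi_1(r)$, $\psi_2(m)$ with $\psi_1<\psi_2$ on $(0,\infty)$. Let $\alpha_i\in\mathcal K_\infty$ be such that each criterion $(\psi_1,\psi_2,-\alpha_i(r)+\mu)$ is regular. Let $\gamma_{ij}\in\mathcal K_\infty\cup\{0\}$ be locally Lipschitz, with $\gamma_{ii}=0$. Assume that the directed graph of the nonzero $\gamma_{ij}$ is strongly connected.

A *$c$-network* is an input-free system (1) with state $(x_1,\dots,x_N)$, together with continuous functionals $V_i(\phi_i)$ that obey these bounds and satisfy
$$
\dot V_i(\phi)\le-\alpha_i(|\phi_i(0)|)+c\sum_j\gamma_{ij}(|\phi_j(0)|).\tag{17}
$$

**Theorem 6.1 (Only weighted sums work).** *Under these assumptions, the following statements are equivalent.*

*(i) For every $c\in(0,1)$, every $c$-network is uniformly globally asymptotically stable.*

*(ii) There are $\lambda_1,\dots,\lambda_N>0$ such that $\sum_i\lambda_i\gamma_{ij}\le\lambda_j\alpha_j$ for all $j$.*

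**Proof.** If (ii) holds, then $\sum_i\lambda_iV_i$ decreases at rate at least $(1-c)\sum_j\lambda_j\alpha_j(|\phi_j(0)|)$, and Theorem 2.6(i) gives (i). This is the classical weighted-sum argument [19].

Suppose that (ii) fails. For $z\in(0,\infty)^N$, let
$$q^c_i(z)=-\alpha_i(z_i)+c\sum_j\gamma_{ij}(z_j).$$
We claim that the convex hull of the range of $q^1$ meets $(0,\infty)^N$. Otherwise, separation gives a nonzero $\lambda\ge0$ with $\lambda\cdot q^1\le0$. Letting all coordinates of $z$ but the $j$th tend to zero gives the inequalities in (ii). If some $\lambda_j=0$, they force $\lambda_i=0$ whenever $\gamma_{ij}\ne0$, and strong connectivity gives $\lambda=0$. So all $\lambda_j$ are positive, and (ii) holds, a contradiction.

Hence, for some $c<1$, a convex combination of finitely many vectors $q^c(z^l)$ has positive entries. Take $m$ larger than all coordinates of the $z^l$. Choose a smooth $T$-periodic path $\bar x$ in $(0,m]^N$ that stays at each $z^l$ for nearly the corresponding fraction of the period, and whose components each reach $m$ exactly once per period. If the transitions are short enough, each $q^c_i(\bar x(t))$ has a positive mean $\bar q_i$.

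Fix $v\in(\psi_1(m),\psi_2(m))$, and put
$$
\bar v_i(t)=v+\int_0^t\big(q_i^c(\bar x(\sigma))-\bar q_i\big)\,d\sigma,\qquad\bar\mu_i=c\sum_j\gamma_{ij}(\bar x_j).
$$
Rescaling time leaves the means unchanged and makes $\bar v_i-v=O(T)$. For small $T$, each $(\bar x_i,\bar v_i,\bar\mu_i)$ is therefore a cycle of the $i$th criterion.

Realize these cycles by Theorem 4.2, and connect the resulting systems through $u_i=c\sum_j\gamma_{ij}(|x_j(t)|)$. These inputs are continuous in time, so applying (3) on arbitrarily short intervals gives (17). We obtain a $c$-network with the nonzero periodic solution $\bar x$, and (i) fails. □

For instance, take $\psi_1=r^2$, $\psi_2=2m^2$ and
$$
\dot V_1\le-|x_1|^2+\varepsilon|x_2|^2,\qquad\dot V_2\le-|x_2|^4+\varepsilon|x_1|^4.
$$
Without delays, the nonlinear small-gain theorem [20] gives global asymptotic stability for small $\varepsilon$. Condition (ii), however, fails for every $\varepsilon>0$. So for every $\varepsilon>0$ and every $\theta>0$, some network with delays satisfies these inequalities and has a nonzero periodic solution.

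## 7. Conclusion and perspectives

A regular Lyapunov–Krasovskii criterion implies ISS exactly when it has no critical level at zero input and its critical levels are bounded for each input magnitude. Their supremum is then the worst-case asymptotic gain. By Lemma 5.1, every such criterion contains a coercive functional, $\max\{V,\Psi_1(\|\cdot\|)\}$, that cannot increase above this gain. The non-increase assumption of [10] is thus, in this form, a feature of all regular valid tests.

Any further weakening must therefore use information that regular criteria do not record, such as growth bounds on the vector field or the structure of the functional. We have not classified criteria that violate (R3), nor general systems of inequalities for several functionals whose supplies depend on the functionals themselves.

## References

[1] E. D. Sontag. Smooth stabilization implies coprime factorization. *IEEE Trans. Automat. Control*, 34:435–443, 1989.

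[2] A. Chaillet, I. Karafyllis, P. Pepe, Y. Wang. The ISS framework for time-delay systems: a survey. *Math. Control Signals Systems*, 35:237–306, 2023.

[3] P. Pepe, Z.-P. Jiang. A Lyapunov–Krasovskii methodology for ISS and iISS of time-delay systems. *Systems Control Lett.*, 55:1006–1014, 2006.

[4] A. R. Teel. Connections between Razumikhin-type theorems and the ISS nonlinear small gain theorem. *IEEE Trans. Automat. Control*, 43:960–964, 1998.

[5] N. N. Krasovskii. *Stability of Motion*. Stanford University Press, 1963.

[6] A. Chaillet, P. Pepe, P. Mason, Y. Chitour. Is a point-wise dissipation rate enough to show ISS for time-delay systems? *IFAC-PapersOnLine*, 50:14356–14361, 2017.

[7] A. Chaillet, I. Karafyllis, P. Pepe, Y. Wang. Growth conditions for global exponential stability and exp-ISS of time-delay systems under point-wise dissipation. *Systems Control Lett.*, 178:105570, 2023.

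[8] E. Loko, A. Chaillet, Y. Wang, I. Karafyllis, P. Pepe. Growth conditions to ensure input-to-state stability of time-delay systems under point-wise dissipation. *Proc. 63rd IEEE Conf. Decision and Control*, 7902–7907, 2024.

[9] V. De Iuliis, P. Pepe. A candidate counterexample to a conjecture on ISS for time-delay systems. arXiv:2609.22491, 2026.

[10] A. Mironchenko, F. Wirth, A. Chaillet, L. Brivadis. A superposition approach for the ISS Lyapunov-Krasovskii theorem with pointwise dissipation. arXiv:2603.15346, 2026.

[11] L. Brivadis, A. Chaillet, A. Mironchenko, F. Wirth. Counterexamples in Lyapunov-Krasovskii and input-to-state stability theory. Unpublished report, 2026 (cited after [10]).

[12] H. G. Kankanamalage, Y. Lin, Y. Wang. On Lyapunov-Krasovskii characterizations of input-to-output stability. *IFAC-PapersOnLine*, 50:14362–14367, 2017.

[13] A. Mironchenko, F. Wirth. Characterizations of input-to-state stability for infinite-dimensional systems. *IEEE Trans. Automat. Control*, 63:1692–1707, 2018.

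[14] J. W. Hagood, B. S. Thomson. Recovering a function from a Dini derivative. *Amer. Math. Monthly*, 113:34–46, 2006.

[15] T. Yoshizawa. *Stability Theory by Liapunov's Second Method*. Mathematical Society of Japan, 1966.

[16] J. Kato. On Liapunov–Razumikhin type theorems for functional differential equations. *Funkcial. Ekvac.*, 16:225–239, 1973.

[17] L. B. Knyazhishche, V. A. Shcheglov. On the sign definiteness of Liapunov functionals and stability of a linear delay equation. *Electron. J. Qual. Theory Differ. Equ.*, 1998.

[18] Y. Guo, L. Tie, Q. Quan. Necessary and sufficient structural conditions for the validity of Lyapunov-type exponential stability criteria. arXiv:2610.38246, 2026.

[19] P. J. Moylan, D. J. Hill. Stability criteria for large-scale systems. *IEEE Trans. Automat. Control*, 23:143–149, 1978.

[20] Z.-P. Jiang, I. M. Y. Mareels, Y. Wang. A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems. *Automatica*, 32:1211–1215, 1996.
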